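# Optimal single-qubit measurement of molecular Hamiltonians without ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of measuring an electronic Hamiltonian on $n$ real spin-orbitals when every qubit must be read out separately. In the standard fermion-to-qubit encodings this takes of order $n^4$ measurement settings, whereas entangling circuits need only order $n^2$. We close this gap without adding qubits. For every even $n\ge4$ we construct an encoding into $n$ qubits, with Pauli weight of order $n$, and a fixed list of $O(n^2)$ single-qubit Pauli settings that measures every term of every such Hamiltonian. The list has exactly $(n+1)^2$ entries when $n+1$ is a power of three. All terms are estimated to accuracy $\varepsilon$, in any state, from $O(n^2\log n/\varepsilon^2)$ copies. Up to the logarithm, no protocol that measures one copy at a time does better. We also control the variance of the energy. After one random relabeling of the encoding, the expected variance per copy is $O(n^2\|\alpha\|_2^2)$, where $\alpha$ is the vector of Pauli coefficients. This is optimal in the worst case. For most relabelings, the bound holds for all states simultaneously up to a polylogarithmic factor.

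## I. Introduction

Variational algorithms for chemistry spend much of their time measuring. A molecular Hamiltonian on $n$ spin-orbitals has of order $n^4$ terms, and its expectation value is needed to high precision for many trial states. The simplest readout measures each qubit in the $X$, $Y$ or $Z$ basis.

Huang, Kueng and Preskill [1] showed how to choose such measurements deterministically, and tested their procedure in the Jordan–Wigner, parity and Bravyi–Kitaev encodings. They noted that further gains were available from circuits of linear depth before the measurement. The difference is polynomial. Grouping terms for single-qubit readout saves only a constant factor in these encodings [2]. The low-weight ternary-tree encoding [3] also has cost $O(n^4)$, see [4]. With entangling circuits, $O(n^2)$ settings suffice and are necessary [5, 7]. The best schedule we know uses about $n^2/2$ settings and a swap network of linear depth [6]. Randomized fermionic Gaussian measurements also come with variance guarantees [7, 8], but they need a new entangling circuit for each setting.

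In this paper, we show that the gap is caused by the encoding. We give an encoding on the same $n$ qubits in which single-qubit measurements attain the quadratic scaling, for every state and every filling. We know of no published ancilla-free encoding that improves on the exponent four.

The construction rests on two observations. First, the codewords of the ternary simplex code, read as strings in $X,Y,Z$, anticommute pairwise, and the product of any two is measured by a third. Second, when the orbitals are real, each quartic term contains two Majorana operators of each of the two standard types. We store each type in its own copy of the code.

Counting settings does not determine the cost of estimating the energy, because terms measured together can be strongly correlated. The confidence bound of [1] treats terms separately and does not see these correlations. Our second result bounds them. Its main tool is an inequality showing that Gaussian states maximize any sum of squares of quadratic fermionic observables up to a factor of two.

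Sec. II fixes the setting. Sec. III constructs the encoding, and Sec. IV treats the energy. Sec. V gives lower bounds, and Sec. VI concludes. Examples and the remaining proofs are in the appendices.

## II. Statistical background

Throughout, $n\ge4$ is even, logarithms are natural, and $C$ denotes an absolute constant. With $E_{pq}=a_p^\dagger a_q$, we consider

$$
H=\sum_{p,q=1}^n h_{pq}E_{pq}+\sum_{p,q,r,s=1}^n g_{pqrs}E_{pq}E_{rs},\tag{1}
$$

where the coefficients are real, $h_{pq}=h_{qp}$, and $g_{pqrs}=g_{qprs}=g_{rspq}$. Every nonrelativistic molecular Hamiltonian in a basis of real orbitals has this form, up to a constant.

Write $a_p=(\gamma_p+i\gamma'_p)/2$. An *ancilla-free encoding* represents the Majorana operators $\gamma_p,\gamma'_p$ by $2n$ pairwise anticommuting Hermitian Pauli strings on $n$ qubits. We will use the identity

$$
E_{pq}+E_{qp}=\delta_{pq}+\tfrac i2\left(\gamma_p\gamma'_q+\gamma_q\gamma'_p\right),\tag{2}
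$$

which is familiar from block encodings of chemistry [9].

A *setting* is a string in $\{X,Y,Z\}^n$. Following [1], it *hits* a Pauli observable if the two agree wherever the observable is not the identity. Empirical averages over the hits estimate the observable.

**Lemma 1 (Confidence bound [1]).** *Suppose that each of $L$ Pauli observables is hit by at least $2\log(2L/\delta)/\varepsilon^2$ of the measurements performed. Then, with probability at least $1-\delta$, all $L$ empirical averages are accurate to within $\varepsilon$.*

## III. The simplex encoding

Let $\sigma_0=X$, $\sigma_1=Y$, $\sigma_2=Z$, with indices in $\mathbb F_3$. Let $D\subset\mathbb F_3^r$ contain one vector from each pair $\pm a\ne0$. Place a qubit at each element of $D$ and define

$$
A_x=\bigotimes_{a\in D}\sigma_{a\cdot x},\qquad x\in\mathbb F_3^r.\tag{3}
$$

These are $3^r$ strings on $(3^r-1)/2$ qubits. They are the codewords of the ternary simplex code [10].

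Two distinct strings differ at exactly $3^{r-1}$ qubits. This number is odd, so they anticommute. Their product is the identity where they agree. Where they differ, it is proportional to the third Pauli matrix. Since the three elements of $\mathbb F_3$ sum to zero,

$$
A_xA_y\ \text{ is hit by the setting }\ A_{-x-y}.\tag{4}
$$

Thus $3^r$ settings measure all the strings and all their pairwise products. The idea extends to every size.

**Lemma 2 (Round-robin strings).** *There are explicit pairwise anticommuting Pauli strings $A_0,\dots,A_n$ on $n/2$ qubits, and $K\le\frac92(n+1)$ settings, such that every $A_p$ and every $A_pA_q$ is hit. If $n+1$ is a power of three, then $K=n+1$.*

See Appendix B.1 for the proof. We now split the $n$ qubits into two halves and set

$$
\gamma_p=iA_pA_0\otimes I,\qquad \gamma'_p=A_0\otimes A_p,\qquad 1\le p\le n.\tag{5}
$$

These strings are Hermitian and anticommute pairwise. They satisfy $i\gamma_p\gamma'_q=-A_p\otimes A_q$. For a pair $e=\{p<r\}$ in $[n]=\{1,\dots,n\}$, put $B_e=iA_pA_r$.

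Substitute (2) into (1). A product of two factors gives $A_pA_r\otimes A_qA_s$. The contributions with $p\neq r$ and $q=s$ cancel, because $g_{pqrq}=g_{rqpq}$. Those with $p=r$ and $q\ne s$ cancel in the same way. Therefore

$$
H=c+\sum_{p,q}\alpha_{pq}\,A_p\otimes A_q+\sum_{e,f}\alpha_{ef}\,B_e\otimes B_f\tag{6}
$$

with real coefficients. We call the $L=n^2+\binom n2^2$ operators in these sums the *terms*. Each term is a Majorana monomial, so the norm $\|\alpha\|_2$ of the coefficient vector does not depend on the encoding.

Each half of each term is hit by one of the settings in Lemma 2. Combining this with Lemma 1 proves our first result.

**Theorem 1 (Quadratically many settings).** *In the ancilla-free encoding (5), a fixed list of $K^2\le 21(n+1)^2$ single-qubit Pauli settings hits every term of every Hamiltonian (1). If $n+1$ is a power of three, the list has $(n+1)^2$ entries. For every state,*

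$$
K^2\left\lceil 2\log(2L/\delta)/\varepsilon^2\right\rceil
$$

*copies suffice to estimate all terms to within $\varepsilon$ with probability at least $1-\delta$.*

The list depends only on $n$. For states that commute with the particle number, the same data give the real parts of the one- and two-particle reduced density matrices to accuracy $O(\varepsilon)$ (Appendix A.3).

Reference states remain easy to prepare. By (2), $1-2E_{pp}=A_p\otimes A_p$. The $2^n$ products of Bell pairs between corresponding qubits of the two halves are joint eigenstates of these operators. Hence they are exactly the occupation-number states.

## IV. Derandomized energy estimation

Assign each index $p$ and each pair $e\subset[n]$ to one setting of Lemma 2 that hits $A_p$ or $B_e$, respectively. Let $\mathcal M_i$ be the set of pairs assigned to setting $i$. Operators hit by the same setting commute. So each $\mathcal M_i$ is a matching, and each setting receives at most one index.

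We use one more freedom. For any permutation $\pi$ of $[n]$, replacing $\gamma'_p$ in (5) by $A_0\otimes A_{\pi(p)}$ gives another encoding with the same list of settings. The permutation is chosen once, before any state is prepared.

**Algorithm 1 (Energy estimation).** The inputs are $H$, a permutation $\pi$ and a budget $M$.

1. Write $H=c+\sum_{i,j\le K}H_{ij}$, where $H_{ij}$ collects the terms assigned to the setting $(i,j)$ in the relabeled encoding.
2. Compute $\beta_i=\sum_{e\in\mathcal M_i}\sum_f\alpha_{ef}^2$ and $\beta=\sum_i\beta_i$. Set $w_i=\frac12(\beta_i/\beta+1/K)$, or $w_i=1/K$ if $\beta=0$.
3. Measure $\lceil Mw_i/K\rceil$ copies in the setting $(i,j)$.
4. Output $\hat E$, the sum of $c$ and the empirical means of all $H_{ij}$.

The algorithm uses at most $M+K^2$ copies, and $\hat E$ is unbiased. For a fermionic state $\rho$,

$$
\operatorname{Var}[\hat E]\le\frac{\operatorname{tr}(\rho\,\mathcal V_\pi)}{M},\qquad \mathcal V_\pi=K\sum_{i,j}\frac{H_{ij}^2}{w_i}.\tag{7}
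$$

Here $\mathcal V_\pi$ is regarded as an operator on Fock space.

**Theorem 2 (Variance promise).** *Fix a Hamiltonian (1) and choose $\pi$ uniformly at random.*

*(a) We have $\mathbb E_\pi\mathcal V_\pi\preceq Cn^2\|\alpha\|_2^2\,I$. Thus, for every state chosen independently of $\pi$, $O(n^2+n^2\|\alpha\|_2^2/\varepsilon^2)$ copies estimate the energy to within $\varepsilon$ with probability at least $2/3$.*

*(b) With probability at least $1-1/n$, we have $\|\mathcal V_\pi\|\le Cn^2\log^6(n)\,\|\alpha\|_2^2$.*

Part (b) shows that every Hamiltonian (1) has a fully deterministic single-qubit protocol with nearly the same guarantee on all states. This includes states selected by a variational algorithm after the encoding has been fixed.

The proof applies the following inequality to each half of the register. For a real vector $v$ indexed by pairs, let $B(v)=\sum_e v_eB_e$. We identify an antisymmetric matrix $\Gamma$ with the vector of its entries above the diagonal.

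**Lemma 3 (Sums of squares of quadratics).** *For any real vectors $v_1,\dots,v_m$,*

$$
\Big\|\sum_kB(v_k)^2\Big\|\le2\max_\Gamma\sum_k\langle v_k,\Gamma\rangle^2+4\sum_k\|v_k\|_2^2,
$$

*where $\Gamma$ ranges over real antisymmetric orthogonal $n\times n$ matrices.*

The lemma reduces a supremum over all interacting states to one over Gaussian covariance matrices. It is proved in Appendix B.2. Theorem 2 is proved in Appendices B.3 and B.4.

## V. Comparison with other protocols

A *tree encoding* is defined by a rooted tree whose $n$ internal vertices are qubits. Each has three downward edges labeled $X,Y,Z$. Reading the labels along the path from the root to each leaf gives $2n+1$ strings, and $2n$ of them serve as Majorana operators. The Jordan–Wigner, parity, Bravyi–Kitaev and ternary-tree encodings are all of this type [3, 13].

Call $H$ *$\mu$-flat* if every coefficient in (6) has square at most $\mu\|\alpha\|_2^2/n^4$.

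**Theorem 3 (Lower bounds).** *Let $n$ be sufficiently large. Consider protocols that use a fixed number of copies, may be adaptive, and succeed on every state with probability at least $2/3$.*

*(i) In any encoding, estimating all terms to within $\varepsilon\le1/6$ by arbitrary measurements on one copy at a time requires $\Omega(n^2/\varepsilon^2)$ copies.*

*(ii) In any tree encoding, the same task requires $\Omega(n^4/\varepsilon^2)$ copies if only single-qubit measurements are allowed.*

*(iii) For some Hamiltonian (1), every protocol needs $\Omega(n^2\|\alpha\|_2^2/\varepsilon^2)$ copies to estimate the energy to within $\varepsilon\le\|\alpha\|_2/(34n)$.*

*(iv) Fix $\mu$ and let $n$ be large in terms of $\mu$. In any tree encoding, every $\mu$-flat Hamiltonian (1) requires $\Omega_\mu(n^4\|\alpha\|_2^2/\varepsilon^2)$ copies to reach accuracy $\varepsilon\le\|\alpha\|_2/(34n)$ if each copy is measured in one Pauli setting.*

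Parts (i) and (iii) show that Theorem 1 is optimal up to a logarithm and that Theorem 2(a) is optimal in the worst case when $\varepsilon \le \|\alpha\|_2/(34n)$. Parts (ii) and (iv) show that no scheduling of Pauli settings achieves this in the standard encodings.

These bounds use established methods. Part (i) is essentially known [5, 11, 17], and the information argument follows [11, 12]. We include short proofs in Appendix B.5.

## VI. Conclusion and outlook

For Hamiltonians with real orbitals, single-qubit measurements on $n$ qubits can attain the scaling previously reached with entangling measurement circuits. The encoding and the list of settings are explicit, and neither depends on the molecule. The energy variance can be controlled as well, at the cost of one random relabeling.

There are limitations. The encoded terms have weight of order $n$, as in the Jordan–Wigner encoding, so readout errors are amplified. A state prepared in another encoding must first be converted. Appendix A.2 gives a fixed circuit of logarithmic depth that does this from a suitable tree encoding. Our guarantees are worst-case statements, and we have run no numerical experiments. Methods that exploit low-rank integrals through molecule-dependent rotations [18] may be better for particular molecules.

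We leave two questions open. Does Theorem 2(b) hold for every $\pi$, without logarithms? Can an ancilla-free encoding reach quadratic cost for all quartic Majorana monomials, as complex orbitals would require?

## Appendix A: Illustrative examples

### 1. Eight spin-orbitals

For $r=2$, Eq. (3) gives the nine strings

$$
\begin{matrix}
XXXX&XYYZ&XZZY\\
YXYY&YYZX&YZXZ\\
ZXZZ&ZYXY&ZZYX
\end{matrix}
$$

For instance, $XYYZ\cdot YXYY\propto ZZIX$, which is hit by $ZZYX$. The 81 concatenations of two of these strings measure every Hamiltonian (1) on eight spin-orbitals.

### 2. Conversion from a tree

There is a three-qubit Clifford gate that maps $\sigma_u$ on qubit $t\in\mathbb F_3$ to $\pm\sigma_u\otimes\sigma_{u+t}\otimes\sigma_{u+2t}$. Indeed, images with equal $t$ and different $u$ differ in three places and anticommute. Images with different $t$ differ in two places and commute. The map also respects $\sigma_0\sigma_1\propto\sigma_2$.

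Start with the complete ternary tree of height $r$, and recursively convert its three subtrees to the form (3). For each $a$, apply the gate to the three qubits labeled $a$. The string of the leaf $(t,x)$ becomes $\pm\sigma_t\otimes\bigotimes_{j,a}\sigma_{jt+a\cdot x}$, which is (3) in dimension $r$.

So $r-1$ layers of gates convert tree strings into simplex strings, given all-to-all connectivity. The additional qubits of Appendix B.1 are untouched. Formula (5) with tree strings in place of the $A_p$ is itself a tree encoding: the first tree is re-rooted at leaf $0$, and the second is attached at its former root.

### 3. Reduced density matrices

Equation (2) gives $\operatorname{Re}\langle a_p^\dagger a_q\rangle$. Let $W_{pqrs}$ be the expectation of the normal-ordered product of $\gamma_p\gamma_q\gamma'_r\gamma'_s$. By Wick's theorem, it is a combination of a constant and boundedly many expectations of terms, with bounded coefficients.

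Put $D_{pq,rs}=\operatorname{Re}\langle a_p^\dagger a_q^\dagger a_ra_s\rangle$. If the state commutes with the particle number, only the six products with two creation operators survive. This gives

$$
W_{pqrs}=2(-D_{pq,rs}+D_{pr,sq}+D_{ps,qr}).
$$

Permuting $q,r,s$ cyclically yields $4D_{pq,rs}=W_{prsq}+W_{psqr}$.

## Appendix B: Additional details and proofs

### 1. Proof of Lemma 2

Choose $s=3^r$ with $s\le n+1<3s$, and let $t=(n+1-s)/2$. If $t=0$, use (3) and (4).

Otherwise, identify $\mathbb F_3^r$ with $\{0,\dots,s-1\}$ by base-three expansion, and let $J=\{0,\dots,t-1\}$. For each $x\in J$, add a qubit and replace $A_x$ by the three strings $A_x\otimes\sigma_u$, where $\sigma_u$ acts on the new qubit. This branching step is taken from [3]. The result is $s+2t=n+1$ anticommuting strings on $n/2$ qubits.

For each $z$, measure the original qubits in the setting $A_z$. The map $x\mapsto-z-x$ splits $\mathbb F_3^r$ into pairs and the fixed point $z$. Complete the setting as follows.

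- If $-z\notin J+J$, no pair lies inside $J$. Use three settings, measuring all new qubits in $X$, in $Y$, or in $Z$.
- If $-z\in J+J$, use nine settings labeled by $(u,v)$. Measure $\sigma_u$ on the new qubits belonging to the fixed point and to the smaller member of each pair. Measure $\sigma_v$ on the others.

By (4), these settings hit every string and every product of strings with different $x$. A product of two strings with the same $x$ acts on one new qubit, and is hit as well.

A digitwise sum modulo three never exceeds the integer sum, so $|J+J|\le\min(s,2t)$. Hence

$$
K\le3s+6\min(s,2t)\le3s+6\left(\tfrac14s+\tfrac34\cdot2t\right)=\tfrac92(n+1).\qquad\square
$$

### 2. Proof of Lemma 3

The strings $A_1,\dots,A_n$ are the Majorana operators of $n/2$ fermionic modes. We use three standard facts about pure Gaussian states [14].

- They span the Hilbert space.
- Their covariance matrices $\Gamma_e=\langle B_e\rangle$ are antisymmetric and orthogonal.
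- For real $v$, the operator $e^{B(v)}$ maps each of them to a multiple of another.

Let $Q=\sum_kB(v_k)^2$, and let $q$ be the maximum of $\langle Q\rangle$ over pure Gaussian states. We first show that $\|Q\|\le2q$.

Take independent random signs $\xi_k$ and set $W=\exp(\sqrt\tau\sum_k\xi_kB(v_k))$. As $\tau\to0$,

$$
\mathbb EW=I+\tfrac\tau2Q+O(\tau^2),\qquad \mathbb EW^2=I+2\tau Q+O(\tau^2).
$$

Let $W_1,W_2,\dots$ be independent copies of $W$, and let $\phi$ be a Gaussian unit vector. Every vector $W_l\cdots W_1\phi$ is a multiple of a Gaussian state. By Jensen's inequality and induction on $l$,

$$
\|(\mathbb EW)^l\phi\|^2\le\mathbb E\|W_l\cdots W_1\phi\|^2\le\left(1+2\tau q+O(\tau^2)\right)^l.
$$

Choose $\phi$ to overlap the top eigenvector of $\mathbb EW$. Taking $l$-th roots and letting $l\to\infty$ gives

$$
1+\tau\|Q\|\le1+2\tau q+O(\tau^2).
$$

Hence $\|Q\|\le2q$.

It remains to bound $q$. An orthogonal change of Majorana operators preserves $\|v\|_2$ and turns any pure Gaussian state into the vacuum. Acting on the vacuum, $B(v)$ produces a multiple of the vacuum plus two-particle states. The amplitude for each pair of modes has the form $(v_1\pm v_2)+i(v_3\pm v_4)$, up to a phase, where $v_1,\dots,v_4$ are the four coefficients coupling those modes. So the variance of $B(v)$ is at most $2\|v\|_2^2$, and

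$$
\langle B(v)^2\rangle\le\langle v,\Gamma\rangle^2+2\|v\|_2^2.
$$

Summing over $k$ proves the lemma. $\square$

Below we use that an antisymmetric orthogonal $\Gamma$ satisfies

$$
\sum_{e\ni p}\Gamma_e^2=1\quad\text{for each }p,\qquad \sum_e\Gamma_e^2=n/2.\tag{8}
$$

### 3. Random relabelings

Let $\mathcal M_j^\pi=\{f:\pi(f)\in\mathcal M_j\}$, and call these sets *classes*. There are $K\le6n$ of them. Write $v^{(j)}$ for the restriction of $v$ to class $j$, and set

$$
S_\pi(v)=\sum_jB(v^{(j)})^2.
$$

**Lemma 4.** *Let $\pi$ be uniformly random.*

*(a) For every $v$, we have $\mathbb E_\pi S_\pi(v)\preceq3\|v\|_2^2\,I$.*

*(b) Let $V$ be a fixed subspace of dimension at most $n$. With probability at least $1-n^{-4}$, all $v\in V$ satisfy $\|S_\pi(v)\|\le C\log^6(n)\|v\|_2^2$.*

*Proof of (a).* Distinct intersecting pairs never share a class, and their cross terms cancel in $B(v)^2$. Any two disjoint pairs share a class with the same probability

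$$
\kappa\le\frac{n/2-1}{\binom{n-2}{2}}=\frac1{n-3}.
$$

Therefore $\mathbb ES_\pi(v)=\|v\|_2^2+\kappa\,(B(v)^2-\|v\|_2^2)$. The normal form of an antisymmetric matrix gives $\|B(v)\|^2\le\frac n2\|v\|_2^2$. Finally, $1+n/(2n-6)\le3$.

*Proof of (b).* We view pairs as edges of the complete graph on $[n]$. Define

$$
\Psi(v)=\max_\Gamma\sum_j\langle v^{(j)},\Gamma\rangle^2.
$$

Then $\sqrt\Psi$ is a seminorm. By Lemma 3, it suffices to show that $\Psi(v)=O(\log^6n)$ for all unit vectors $v\in V$. We use a covering argument in the spirit of restricted isometry proofs [16].

*Step 1: Bundles are unlikely.* An $(R,T)$-*bundle* consists of $RT$ pairwise disjoint edges, split into $R$ groups of $T$ edges, with each group contained in one class.

Fix $m$ disjoint edges and prescribe a class for each. Expose $\pi$ one endpoint at a time. Once the image of an edge's first endpoint is known, at most one image of the second endpoint is admissible. So the prescription holds with probability at most

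$$
\prod_{l=0}^{m-1}\frac1{n-2l-1}\le\left(\frac{2e}{n}\right)^m.
$$

The inequality holds because the geometric mean of the denominators is at least $((n/2)!)^{2/n}\ge n/(2e)$.

Define $T(x)=\lceil2e^4x/n+10\log n\rceil$. If $F$ is a fixed set of at most $x$ edges and $T=T(x)$, then

$$
\Pr[F\text{ contains an }(R,T)\text{-bundle}]\le\left(K\Big(\frac{2e^2x}{nT}\Big)^T\right)^R\le e^{-RT}.\tag{9}
$$

*Step 2: Covering the level sets.* Let $\ell_f$ be the diagonal entries of the orthogonal projector onto $V$. Then $\sum_f\ell_f\le n$, and $v_f^2\le\ell_f$ for unit $v\in V$.

Let $t$ range over the powers of two that are at most $n$. Put $f$ in $\mathcal E_t$ if $t$ is the largest such power with $\ell_f\le1/t$. Then $|\mathcal E_t|\le2nt$. For the largest $t$ this follows from $\binom n2\le2nt$, and for the others from $\ell_f>1/(2t)$.

For each power of two $\theta\in[1/(2n),1)$ with $t\theta^2\le1$, define

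$$
F_{t,\theta}(v)=\{f\in\mathcal E_t:\theta<|v_f|\le2\theta\}.
$$

There are $O(\log^2n)$ pairs $(t,\theta)$, and at most $n^2$ of them. The sets $F_{t,\theta}(v)$ are disjoint and contain every $f$ with $|v_f|>1/n$.

We use the dual Sudakov inequality [15]. It states that, for any seminorm $N$ on $V$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb EN(g))^2/\eta^2)$ $N$-balls of radius $\eta$, with centers in the unit ball. Here $g$ is a standard Gaussian vector in $V$.

Take $N(v)=\max_{f\in\mathcal E_t}|v_f|$ and $\eta=\theta/2$. Since $g_f$ has variance $\ell_f\le1/t$, the number $\mathcal N$ of centers satisfies

$$
\log\mathcal N\le\frac{C\log n}{t\theta^2}.
$$

For a center $u$, let $F_u=\{f\in\mathcal E_t:|u_f|>\theta/2\}$. Then $|F_u|\le4/\theta^2$, and every $F_{t,\theta}(v)$ lies in some $F_u$.

Set $T=T(4/\theta^2)$ and $R=1+\lceil(\log\mathcal N)/T\rceil$. By (9), each of the following statements fails with probability at most $n^{-10}$:

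- No $F_u$ contains an $(R,T)$-bundle.
- Every class contains fewer than $T(2nt)=O(t+\log n)$ edges of $\mathcal E_t$.

With probability at least $1-n^{-4}$, both hold for all $(t,\theta)$. Assume this from now on.

*Step 3: Bounding one level.* Fix a unit vector $v\in V$, and write $F=F_{t,\theta}(v)$. Greedily choose groups of $T$ edges of $F$, each contained in one class and vertex-disjoint from all earlier groups. The process stops after at most $R-1$ groups. The set $U$ of vertices used satisfies

$$
|U|\le2\log\mathcal N+2T=O\!\left(\frac{\log n}{t\theta^2}\right),
$$

where we used $t\le n$ and $t\theta^2\le1$.

Let $F_1$ consist of the edges of $F$ that meet $U$, and let $F_2=F\setminus F_1$. Each class contains fewer than $T$ edges of $F_2$, since otherwise the process would continue. For any $F'\subseteq F$, Cauchy–Schwarz gives

$$
\Psi(v|_{F'})\le4\theta^2\cdot\max_j|F'\cap\mathcal M_j^\pi|\cdot\max_\Gamma\sum_{f\in F'}\Gamma_f^2.
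$$

Using (8) and $|F|\le\theta^{-2}$, we obtain

$$
\Psi(v|_{F_1})\le4\theta^2\,O(t+\log n)\,|U|=O(\log^2n),
$$

$$
\Psi(v|_{F_2})\le4\theta^2\,T\min(n/2,\theta^{-2})=O(\log n).
$$

The entries outside all level sets are at most $1/n$ in magnitude. By the same estimate, their restriction has $\Psi\le n^{-2}(n/2)^2<1$. The triangle inequality over the $O(\log^2n)$ levels now gives $\sqrt{\Psi(v)}=O(\log^3n)$. $\square$

### 4. Proof of Theorem 2

Represent all fermionic operators in the encoding (5). Then $\pi$ affects only the grouping of the terms. Write $H_{ij}=H'_{ij}+H''_{ij}$, where $H'_{ij}$ is the quadratic part and

$$
H''_{ij}=\sum_{e\in\mathcal M_i}\sum_{f\in\mathcal M_j^\pi}\alpha_{ef}B_e\otimes B_f.
$$

We use $H_{ij}^2\preceq2(H'_{ij})^2+2(H''_{ij})^2$. Each $H'_{ij}$ contains at most one term, and $w_i\ge1/(2K)$. So the quadratic parts contribute at most $4K^2\|\alpha\|_2^2$ to $\mathcal V_\pi$.

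Fix $i$. The operators $B_e$ with $e\in\mathcal M_i$ commute. Consider a joint eigenspace with eigenvalues $s_e=\pm1$. On it, $\sum_j(H''_{ij})^2$ acts as $I\otimes S_\pi(v)$, where

$$
v_f=\sum_{e\in\mathcal M_i}\alpha_{ef}s_e.
$$

This vector lies in a subspace $V_i$ of dimension at most $n/2$ that does not depend on $\pi$. Moreover, $\|v\|_2^2$ is the eigenvalue, on the same eigenspace, of

$$
Q_i=\sum_f\Big(\sum_{e\in\mathcal M_i}\alpha_{ef}B_e\Big)^2.
$$

Lemma 4 therefore gives

$$
\sum_j(H''_{ij})^2\preceq\lambda\,Q_i\otimes I.\tag{10}
$$

This holds in expectation with $\lambda=3$. It also holds for all $i$ simultaneously with $\lambda=C\log^6n$, except with probability $Kn^{-4}\le1/n$.

Now apply Lemma 3 on the first half of the register. The matchings $\mathcal M_i$ are edge-disjoint, and $\beta_i/w_i\le2\beta$. By Cauchy–Schwarz and (8),

$$
\Big\|\sum_i\frac{Q_i}{w_i}\Big\|\le2\max_\Gamma\sum_i\frac{\beta_i}{w_i}\sum_{e\in\mathcal M_i}\Gamma_e^2+4\sum_i\frac{\beta_i}{w_i}\le(2n+8K)\beta.
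$$

So the quartic parts contribute at most $2K\lambda(2n+8K)\|\alpha\|_2^2$ to $\mathcal V_\pi$. Since $K\le6n$, both operator bounds follow. The copy count in (a) follows from (7) and Chebyshev's inequality. $\square$

### 5. Proof of Theorem 3

*An information bound.* Refining a measurement can only add information, so we may assume that its elements are $2^n\omega_x|\psi_x\rangle\langle\psi_x|$, with $\sum_x\omega_x=1$. Let $O_1,\dots,O_m$ be traceless observables of norm at most one. Suppose that every allowed measurement satisfies

$$
\frac1m\sum_{k}\sum_x\omega_x\langle\psi_x|O_k|\psi_x\rangle^2\le\lambda.
$$

Let $P_0$ and $P_k$ be the laws of the transcript of $M$ measurements on $I/2^n$ and $(I+\eta O_k)/2^n$, respectively, where $\eta\le1/2$.

We use the chain rule for relative entropy and the inequality $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The linear terms vanish because $O_k$ is traceless. This gives

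$$
\frac1m\sum_kD(P_0\|P_k)\le M\eta^2\lambda.
$$

If the protocol distinguishes $P_0$ from each $P_k$ with probability $2/3$, Pinsker's inequality yields

$$
M\ge\frac{2}{9\eta^2\lambda}.\tag{11}
$$

*Part (i).* Let $(\alpha_{ef})$ have unit Frobenius norm and singular value decomposition $\sum_k\varsigma_ku_kv_k^{\mathsf T}$. Use $\pm2B(u)\otimes B(v)\preceq B(u)^2\otimes I+I\otimes B(v)^2$, and then Lemma 3. We get

$$
\Big\|\sum_{e,f}\alpha_{ef}B_e\otimes B_f\Big\|\le n\max_k\varsigma_k+4\sum_k\varsigma_k\le4n.\tag{12}
$$

By duality, $\sum_{e,f}\langle B_e\otimes B_f\rangle^2\le16n^2$ in every state. Apply (11) to the quartic terms, with $\eta=3\varepsilon$ and $\lambda=16n^2/\binom n2^2$.

*Settings in a tree.* Give the root an upward edge. A setting pairs the four edges at each qubit: the upward edge is paired with the edge carrying the measured letter, and the other two are paired with each other. These pairings split the edges of the tree into paths, which we call *strands*.

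For a set $S$ of four leaves, mark every edge that has an odd number of leaves of $S$ below it. The product of the four strings is hit exactly when the marked edges at every qubit form a union of pairs. In that case $S$ consists of the endpoints of two strands.

Fix $\theta>0$. Repeatedly delete a lowest qubit that still has more than $\theta(2n+1)$ leaves attached below it. At most $1/\theta$ qubits are deleted, and each remaining component has at most $\theta(2n+1)$ leaves.

Call $S$ *separated* if its leaves lie in four different components. Only $O(\theta n^4)$ sets are not separated. If a separated set is hit, both of its strands pass through deleted qubits. At most $2/\theta$ strands do so. Hence every setting hits at most $2/\theta^2$ separated sets.

*Part (ii).* Choose a constant $\theta$ for which at least half of the quartic terms are separated. Single-qubit measurements, adaptive or not, can be refined so that every $\psi_x$ is a product state.

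For a pure product state, choose a random setting by drawing each qubit's letter with probabilities equal to its squared Bloch components. The squared expectation of a Pauli observable equals the probability that this setting hits it. So (11) applies to the separated terms with $\lambda=O(n^{-4})$ and $\eta=3\varepsilon$.

*Part (iii).* Take $H=\sum_{p<q}(1-2E_{pp})(1-2E_{qq})$, which has the form (1) up to a constant. Here $\|\alpha\|_2^2=\binom n2$, and the extreme eigenvalues differ by $n^2/2$. On mixtures of two extreme eigenstates, estimating the energy amounts to estimating the bias of a coin to within $2\varepsilon/n^2$. This requires $\Omega(n^4/\varepsilon^2)=\Omega(n^2\|\alpha\|_2^2/\varepsilon^2)$ copies.

*Part (iv).* Let $\tilde H$ be the sum of the separated quartic terms of $H$, with coefficient vector $\tilde\alpha$. By flatness, if $\theta$ is a small multiple of $1/\mu$ and $n$ is large, then $\|\tilde\alpha\|_2^2\ge\|\alpha\|_2^2/2$.

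By (12), $O=\tilde H/(4n\|\tilde\alpha\|_2)$ has norm at most one. Choose $\eta=12n\varepsilon/\|\tilde\alpha\|_2$, which is at most $1/2$. The energies of $I/2^n$ and $(I+\eta O)/2^n$ then differ by $3\varepsilon$.

For a Pauli setting, $\sum_x\omega_x\langle\psi_x|O|\psi_x\rangle^2$ is the sum of the squared coefficients of the terms of $O$ that it hits. At most $2/\theta^2$ terms are hit, so this sum is $O_\mu(n^{-6})$. Equation (11) with $m=1$ gives $M=\Omega_\mu(n^4\|\alpha\|_2^2/\varepsilon^2)$. $\square$
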